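# Optimal Non-Asymptotic Guarantees for Pure Exploration with Multiple Correct Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence pure exploration in $K$-armed Gaussian bandits when several answers may be correct at once. To first order, the optimal expected sample complexity is known to be $T^*(\mu)\log(1/\delta)$. With a unique correct answer, the remainder can be kept at roughly $\sqrt{\log(1/\delta)}$, uniformly over instances. We show that this fails with multiple answers, and that the worst-case remainder has order $T^*(\mu)K^{1/3}\log^{2/3}(1/\delta)$. The upper bound holds for every identification problem, and a lower bound for finding an arm above a threshold matches it up to a universal constant. We then determine the remainder of individual problems. It is governed by the sharpness of the allocation objective at instances where two answers are equally easy to certify, and every exponent in $(1/2,2/3]$ occurs.

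## 1 Introduction

In pure exploration, a learner samples unknown distributions until it can answer a question about them with error probability at most $\delta$. Many such questions have more than one acceptable answer. A screening study may need any treatment that beats a baseline, and a tuning procedure may need any configuration that is nearly the best. The learner then has to decide which correct answer to certify, as well as how to certify it.

Write $L=\log(1/\delta)$. For best-arm identification, Track-and-Stop attains the optimal leading term $T^*(\mu)L$ [10]. For general problems with a unique answer, Degenne, Koolen and Ménard [8] obtained a remainder of order $\sqrt L$, up to logarithms, with constants that stay bounded as long as $T^*(\mu)$ does.

For multiple answers, Degenne and Koolen [7] identified $T^*(\mu)$ and attained it asymptotically with Sticky Track-and-Stop. Poiani, Bernasconi and Celli [18] gave a finite-confidence analysis of that algorithm. Their bound contains the time needed to separate the easiest answers from the other correct ones, which is unbounded near instances where two answers are equally easy. This leaves the following question:

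*When several answers are correct, what is the smallest remainder that can accompany $T^*(\mu)\log(1/\delta)$ uniformly over instances?*

To see the difficulty, suppose we must find an arm with positive mean, and two arms have nearly equal positive means. If we compare them using $n$ pulls each, the pulls of the abandoned arm contribute nothing to the final certificate. The comparison also leaves an error of order $n^{-1/2}$, which lengthens the certificate by about $Ln^{-1/2}$. These costs balance at $L^{2/3}$. In other problems the comparison samples can be partly reused, and the balance changes.

**Contributions.** We answer the question in the worst case and for individual problems.

**1.** For every problem we give an algorithm with
$$\mathbb E_\mu[\tau]\le T^*(\mu)\Big(L+C\big[K^{1/3}L^{2/3}+K+\log\log(8T^*(\mu))\big]\Big),$$
where $C$ is universal. We prove that no algorithm can improve the term $K^{1/3}L^{2/3}$.

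**2.** For problems with regular ties, we show that the optimal remainder is
$$\inf_{1/L\le x\le1}\Big\{L\varphi^*(x)+\sqrt{L/x}\Big\}$$
up to constant factors and an additive $O(\sqrt L)$. Here $\varphi^*$ measures the sharpness of the allocation objective. Two arms suffice to realize every exponent in $(1/2,2/3]$.

**3.** Without regularity, we show that an exponent above $1/2$ is always determined by a noiseless game on the allocation objective.

## 2 Problem Setting

**Bandit model.** There are $K\ge2$ arms. An instance $\mu$ lies in a known set $\mathcal M\subseteq[-1,1]^K$, and pulling arm $k$ returns an independent $\mathcal N(\mu_k,1)$ sample. We write $N(t)$ for the vector of pull counts and $|n|=\sum_kn_k$ for $n\in\mathbb R_+^K$. Inequalities between vectors are coordinatewise. Distances between instances are in the supremum norm.

**Identification with fixed confidence.** There is a finite set $\mathcal I$ of at least two answers. Answer $i$ is wrong on a nonempty set $\Lambda_i\subseteq\mathcal M$. An algorithm samples adaptively, stops at time $\tau$ and returns an answer $\hat\imath$. Throughout, $L=\log(1/\delta)\ge1$.

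**Definition 1.** An algorithm is *$\delta$-correct* if $\mathbb P_\mu(\tau<\infty,\ \mu\in\Lambda_{\hat\imath})\le\delta$ for every $\mu\in\mathcal M$.

Two standard examples have $\mathcal M=[-1,1]^K$.

- In the *good-arm problem*, $\Lambda_k=\{\lambda:\lambda_k\le0\}$ for each arm $k$. An additional answer, "none", is wrong whenever some mean is positive.
- In *$\varepsilon$-best-arm identification*, $\Lambda_k=\{\lambda:\max_j\lambda_j>\lambda_k+\varepsilon\}$.

### 2.1 Sample Complexity Lower Bound

The evidence that an allocation $n\in\mathbb R_+^K$ provides for answer $i$ is
$$f_i(n,\mu)=\inf_{\lambda\in\Lambda_i}\tfrac12\sum_kn_k(\mu_k-\lambda_k)^2 .$$
We call $n$ a *certificate* for $i$ if $f_i(n,\mu)\ge1$. The size of the cheapest certificate containing $n$ is
$$T_i(\mu;n)=\inf\{|n'|:n'\ge n,\ f_i(n',\mu)\ge1\}.$$
Put $T_i(\mu)=T_i(\mu;0)$ and $T^*(\mu)=\min_iT_i(\mu)$. Every family of $\delta$-correct algorithms satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/L\ge T^*(\mu)$ [7].

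For a set of instances $\mathcal C\subseteq\mathcal M$, we study the *minimax remainder*
$$R(\delta)=\inf_{\delta\text{-correct algorithms}}\ \sup_{\mu\in\mathcal C}\big\{\mathbb E_\mu[\tau]-T^*(\mu)L\big\}.$$
Correctness is still required on all of $\mathcal M$.

Let $D_i=1/T_i$ and $\Delta_i=\max_jD_j-D_i$. Answer $i$ is *easiest* at $\mu$ if $\Delta_i(\mu)=0$. The *margin* $\Gamma(\mu)$ is the difference between the two largest entries of $(D_i(\mu))_i$. We call $\mu$ a *tie* if $\Gamma(\mu)=0$.

### 2.2 Assumptions

The worst-case bounds need no further assumptions. The problem-dependent bounds use the following one.

**Assumption 1.** The set $\mathcal C$ is compact and $T^*$ is finite on it.

Since $1/T^*$ is continuous, $d=\min_{\mathcal C}1/T^*$ is positive. We write $\bar T=1+1/d$. The next assumption is needed only for Theorem 6.

**Assumption 2 (Regular ties).** There are $C_0,s_0>0$ with the following properties.

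(i) If $\mu\in\mathcal C$, $\Gamma(\mu)\le s_0$ and $i$ is easiest at $\mu$, then $i$ is easiest at some tie in $\mathcal C$ within distance $C_0\Gamma(\mu)$ of $\mu$.

(ii) Let $\mu\in\mathcal C$ be a tie, $i$ an easiest answer, $k$ an arm and $0<s\le s_0$. There are $\mu',\mu''\in\mathcal C$ within distance $C_0s$ of $\mu$, differing from each other only in coordinate $k$, such that $\Delta_j(\mu')>s$ for all $j\ne i$ and $\Delta_i(\mu'')>s$.

Part (i) says that the margin grows linearly away from ties. Part (ii) says that every arm matters in breaking a tie.

## 3 Algorithms

Both algorithms solve allocation problems, with optimizers chosen by a fixed measurable rule. We make no claim about running time.

### 3.1 Select-and-Verify

A *plan* is a pair $g=(i,w)$ consisting of an answer and a probability vector over the arms. Put
$$\|y\|_w^2=\sum_kw_ky_k^2,\qquad r_g(\nu)=\inf_{\lambda\in\Lambda_i}\|\nu-\lambda\|_w .$$
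Then $\max_gr_g(\mu)=\sqrt{2/T^*(\mu)}$.

Let $A=10^4$. Epoch $j=1,2,\dots$ uses the parameters
$$\rho=2^{2-j},\qquad L_j=L+K+\log(2j^2),\qquad \eta=(K/L_j)^{1/3},$$
$$m=\lceil A/(\eta\rho)^2\rceil,\quad h=\eta L_j/\rho^2,\quad H=\lceil A/\eta\rceil,\quad\beta=\sqrt K+\sqrt{2\log(2j^2H/\delta)}.$$

> **Algorithm 1 (Select-and-Verify), epoch $j$.** Each step uses fresh samples.
>
> 1. **Select.** Pull every arm $m$ times. For $t=1,\dots,Km$, let $g_t=(i_t,w_t)$ maximize $r_g$ at the current empirical means, and pull an arm drawn from $w_t$. Choose $g=(i,w)$ uniformly from $g_1,\dots,g_{Km}$.
> 2. **Screen.** Pull every arm $m$ times, obtaining means $\nu$. If $r_g(\nu)<\rho$, start the next epoch.
> 3. **Verify.** For $l=1,\dots,H$, raise this step's count of each arm $k$ to $\max\{1,\lceil lhw_k\rceil\}$, obtaining means $\nu_l$. If $\sqrt{lh}\,r_g(\nu_l)>\beta$, stop and return $i$. If no check succeeds, start the next epoch.

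The greedy pulls in Step 1 correct the estimates that make a plan look too good. This avoids a union bound over arms or answers.

### 3.2 Compare-and-Complete

The second algorithm keeps its comparison samples as part of the certificate. It takes $\mathcal C$ and a parameter $x\in[1/L,1]$ as input. Let $\hat\mu$ be the empirical means of all samples so far, clipped to $[-1,1]$. Define the widths $b_m(N)=m^{1/4}N^{-3/4}$.

> **Algorithm 2 (Compare-and-Complete).** Set $m=\lfloor xL\rfloor$ and $J=\lceil\sqrt L\rceil$.
>
> 1. **Compare.** Pull all arms in rounds. After round $n$, let $\tilde\mu_n$ be a nearest point of $\mathcal C$ to $\hat\mu$. End this step when $\Gamma(\tilde\mu_n)\ge8b_m(n)$ or $n=m$. Let $i$ be easiest at $\tilde\mu_n$, and let $N^0$ be the current counts.
> 2. **Complete.** Pull every arm $J$ times. In each stage $s=1,\dots,J$, with current counts $N^s$, define
> $$F_s(n)=f_i(n,\hat\mu)+2\sum_kn_kb_L(N^s_k).$$
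> Choose $v^s\ge0$ minimizing $|v^s|$ subject to $F_s(N^0+v^s)\ge L$. If $|N^0+v^s|>2\bar TL$, replace $v^s$ by $0$. Pull each arm $k$ a further $\lceil v^s_k/J\rceil$ times.
> 3. **Stop.** Pull all arms in rounds until some answer $j$ satisfies
> $$f_j(N(t),\hat\mu)\ge L+2K+\tfrac K2\log(1+t),$$
> and return that answer.

## 4 Non-Asymptotic Upper and Lower Bounds

### 4.1 Worst-Case Bounds

**Theorem 2.** There is a universal constant $C$ such that, for every problem, Algorithm 1 is $\delta$-correct and, whenever $T^*(\mu)<\infty$,
$$\mathbb E_\mu[\tau]\le T^*(\mu)\Big(L+C\big[K^{1/3}L^{2/3}+K+\log\log(8T^*(\mu))\big]\Big).$$

The bound depends neither on the number of answers nor on the distance to a tie.

**Theorem 3.** There is a universal constant $L_0$ such that the following holds for $L\ge L_0$ and $2\le K\le L$. For every $\delta$-correct algorithm for the good-arm problem, some $\mu\in[1/3,1]^K$ satisfies
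$$\mathbb E_\mu[\tau]\ge T^*(\mu)L+10^{-3}K^{1/3}L^{2/3}.$$

On $\mathcal C=[1/3,1]^K$ we have $2\le T^*\le18$. In this range of $K$ and $L$, the two theorems therefore give $R(\delta)=\Theta(K^{1/3}L^{2/3})$ with universal constants.

### 4.2 Sharpness of the Allocation Objective

From now on Assumption 1 is in force. Constants may depend on the problem and on $\mathcal C$, but not on $\delta$, $\mu$ or $x$.

When $T_i(\mu)<\infty$, the price of having already spent the allocation $n$ is
$$W_i(\mu,n)=T_i(\mu;n)-T_i(\mu).$$
It is zero if $n$ fits inside a cheapest certificate. It is small if the objective is flat in the direction of $n$.

**Definition 4.** A function $\varphi:[0,1]\to[0,\infty)$ is a *sharpness function* with constant $\kappa\ge0$ if
$$W_i(\mu,x\mathbf 1)\le\varphi(x)+\kappa\Gamma(\mu)$$
for all $x\in[0,1]$, all $\mu\in\mathcal C$ and every answer $i$ that is easiest at $\mu$.

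**Theorem 5.** Algorithm 2 is $\delta$-correct. If $\varphi$ is a sharpness function, then for all $\mu\in\mathcal C$,
$$\mathbb E_\mu[\tau]\le T^*(\mu)L+C\big(L\varphi(x)+\sqrt{L/x}\big),$$
where $C$ may also depend on $\kappa$.

Three cases are immediate.

- The function $\varphi(x)=Kx$ always qualifies, and gives $O(L^{2/3})$.
- If correct answers are unique, then $\Gamma\ge d$ on $\mathcal C$. Hence $\varphi=0$ qualifies with $\kappa=K/d$, and $R(\delta)\le C\sqrt L$.
- Consider $\varepsilon$-best-arm identification with $\varepsilon\in(0,1)$ and $\mathcal C\subset(\varepsilon-1,1-\varepsilon)^K$. Answer $i$ becomes wrong if we move $\mu_i$ to $-1$ or any other mean to $1$. Thus $f_i(n,\mu)\le2\min_kn_k$, and every certificate contains $\frac12\mathbf 1$. Taking $\varphi(x)=K(x-\frac12)_+$ gives $R(\delta)\le C\sqrt L$, including at ties.

For regular ties, Theorem 5 is tight. Define
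$$\varphi^*(x)=\sup\{W_i(\mu,x\mathbf 1):\mu\in\mathcal C\text{ is a tie and }i\text{ is easiest at }\mu\},$$
with $\varphi^*=0$ if there are no ties, and put
$$\Psi(L)=\inf_{1/L\le x\le1}\big\{L\varphi^*(x)+\sqrt{L/x}\big\}.$$

**Theorem 6.** Under Assumptions 1 and 2, there are $c,C>0$ such that
$$c\,\Psi(L)-C\sqrt L\le R(\delta)\le C\,\Psi(L).$$
In particular, if $\varphi^*(x)=\Theta(x^p)$ with $p\ge1$, then $R(\delta)=\Theta\big(L^{(p+1)/(2p+1)}\big)$ as $\delta\to0$.

**Theorem 7.** For every $\alpha\in(1/2,2/3]$, there are a two-armed problem and a square $\mathcal C$ with $R(\delta)=\Theta(L^\alpha)$.

### 4.3 Problems with Arbitrary Ties

Without Assumption 2, it can pay to compare arms at different rates, or to give up one answer in order to learn about the others. Define the total loss from finishing with answer $i$ by
$$\ell_i(\mu,n)=T_i(\mu;n)-T^*(\mu)\in[0,\infty].$$

**The noiseless game with precision $\gamma$.** Initially $n=\gamma^{-1}\mathbf 1$, and nature announces some $\mu\in\mathcal C$. Each turn has two parts.

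1. The learner doubles one coordinate of $n$ or names an answer.
2. Nature announces a new instance in $\mathcal C$, moving each coordinate $k$ by at most $(\gamma n_k)^{-1/2}$. Here $n$ is the vector before the turn.

After a turn in which $i$ is named, the game ends and the learner pays $\min\{1,\ell_i(\mu,n)\}$ at the last announced $\mu$. If $|n|$ ever exceeds $\bar T$, the game ends with payment $1$. Let $V(\gamma)$ be the infimum of the payments that the learner can guarantee.

**Theorem 8.** Under Assumption 1 alone,
$$\limsup_{\delta\to0}\frac{\log\max\{R(\delta),\sqrt L\}}{\log L}=\max\Big\{\frac12,\ 1+\limsup_{\gamma\to\infty}\frac{\log V(\gamma)}{\log\gamma}\Big\}.$$

## 5 Related Work & Discussion

First-order optimal sequential design goes back to Chernoff [6], and Keener [14] studied second-order efficiency for finitely many parameter values. Multiple answers are treated in [7, 11, 12], and Degenne and Serré [9] give a recent general first-order theory. Li and Cheung [17] give non-asymptotic bounds for the good-arm problem. Their bounds allow multiplicative losses in the leading term, so they do not identify the remainder. The closest finite-confidence results with the optimal leading term are [8, 18].

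Several of our tools have precedents. Separating selection from verification follows Karnin [13]. The completion step uses optimism for a concave objective, as in [1, 8], with horizon-dependent widths in the style of [2]. The stopping rule of Algorithm 2 uses Robbins' method of mixtures [19]. The lower bounds combine event-wise changes of measure [7, 11] with the usual bandit construction [3]. The exponent $2/3$ is familiar from partial monitoring [4, 5], where Lattimore [15] exhibited a continuum of regret exponents.

Lazzaro, Russo and Pacchiano [16] use a sharpness function in an upper bound for policy identification. They construct allocation objectives of arbitrary polynomial flatness by letting two powers of one parameter compete, and Appendix E uses that device. In their bound, flatness slows the tracking of an allocation. Here it lowers the cost of postponing the choice of an answer.

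Our lower bounds concern uniform guarantees: the hard instances approach a tie as $\delta\to0$. They do not rule out smaller remainders whose constants diverge near ties. We also do not resolve remainders below order $\sqrt L$. Other open directions are non-Gaussian arms and the exact constant in front of $L^{2/3}$.

# Appendix

## A Overview and Basic Facts

Appendix B proves the worst-case bounds. The remaining results rest on two complementary facts. A learner can finish any partial allocation at the cost of its cheapest completion plus $O(\sqrt L)$ (Appendix C). Conversely, the final counts of any correct algorithm nearly form a certificate (Appendix D).

**Concentration.** We draw an infinite sequence of samples for each arm in advance. Let $S_{k,N}$ be the sum of the first $N$ centered samples of arm $k$. Doob's inequalities give
$$\mathbb E\max_{N\le n}S_{k,N}^2\le4n,\qquad \mathbb E\max_{N\le n}S_{k,N}^4\le10n^2,\qquad \mathbb P\Big(\max_{N\le n}S_{k,N}>y\Big)\le e^{-y^2/2n}.\tag{1}$$
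Applied to the backward martingale $S_{k,N}/N$, they also give
$$\mathbb E\sup_{N\ge n}(S_{k,N}/N)^2\le4/n.\tag{2}$$

**Changes of measure.** At stopping, with $N=N(\tau)$, the log-likelihood ratio of $\mu$ to $\lambda$ is
$$\sum_k\Big[\tfrac12N_k(\mu_k-\lambda_k)^2+(\mu_k-\lambda_k)S_{k,N_k}\Big].$$
Let $\lambda\in\Lambda_i$. For a $\delta$-correct algorithm,
$$\mathbb P_\mu(\tau<\infty,\ \hat\imath=i,\ \text{this ratio is at most }y)\le e^{y-L}.\tag{3}$$
If an event $G$ depends on at most the first $n_k$ samples of each arm with $\mu_k\ne\nu_k$, Pinsker's inequality gives
$$|\mathbb P_\mu(G)-\mathbb P_\nu(G)|\le\tfrac12\Big(\sum_{k:\mu_k\ne\nu_k}n_k(\mu_k-\nu_k)^2\Big)^{1/2}.\tag{4}$$

**Lemma 9.** Let $\mu,\nu\in[-1,1]^K$.

(a) The function $f_i(\cdot,\mu)$ is nondecreasing, concave, homogeneous and superadditive, and
$$|f_i(n,\mu)-f_i(n,\nu)|\le2\sum_kn_k|\mu_k-\nu_k|.$$
Moreover $D_i$ is $2$-Lipschitz, $\Gamma$ is $4$-Lipschitz, and both are at most $2$. When $T^*$ is finite, $\Delta_i\le4(T_i-T^*)$.

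(b) If $D_i(\mu)>0$, then $T_i(\mu;\cdot)$ is nondecreasing and convex, and $T_i(\mu;n+n')\le T_i(\mu;n)+|n'|$.

(c) If $D_i(\mu),D_i(\nu)\ge d/2$ and $n\le\mathbf 1$, then $|W_i(\mu,n)-W_i(\nu,n)|\le C\|\mu-\nu\|_\infty$.

*Proof.* The function $f_i(\cdot,\mu)$ is an infimum of linear functions whose coefficients lie in $[0,2]$ and are $2$-Lipschitz in $\mu$. Also, $D_i$ is its maximum over probability vectors. This gives (a). Part (b) holds because certificates form a convex, upward closed set.

For (c), let $n'$ attain $T_i(\mu;n)\le2/d+K$, and put $y=2|n'|\|\mu-\nu\|_\infty$. Then $f_i(n',\nu)\ge1-y$. Adding $y$ times a cheapest certificate at $\nu$ gives $T_i(\nu;n)\le T_i(\mu;n)+2y/d$. Exchange $\mu$ and $\nu$, and apply the same bound with $n=0$. ∎

## B Proofs of the Worst-Case Bounds

All constants in this appendix are universal. Write $T^*=T^*(\mu)$ and $r=\sqrt{2/T^*}\le2$. We use repeatedly that $|r_g(\nu)-r_g(\mu)|\le\|\nu-\mu\|_w$ for $g=(i,w)$.

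### B.1 Quality of the selected plan

**Lemma 10.** The plan $g$ chosen in Step 1 satisfies $\mathbb E(r-r_g(\mu))^2\le22/m$.

*Proof.* Let $w^*$ belong to an optimal plan for $\mu$, and let $\hat\mu_t$ be the means used to choose $g_t$. Since $g_t$ is optimal for $\hat\mu_t$,
$$0\le r-r_{g_t}(\mu)\le\|\hat\mu_t-\mu\|_{w^*}+\|\hat\mu_t-\mu\|_{w_t}.$$
By (2), the first norm has second moment at most $4/m$.

Let $y_t$ be the estimation error of the arm pulled at step $t$, just before that pull. Then $\mathbb E\|\hat\mu_t-\mu\|_{w_t}^2=\mathbb Ey_t^2$. Each pair $(k,N)$ with $N\ge m$ supplies at most one of the errors $y_t$. Using $y^2\le1/m+my^4$,
$$\sum_{t=1}^{Km}\mathbb Ey_t^2\le K+mK\sum_{N\ge m}\frac3{N^2}\le7K.$$
Averaging over $t$ gives the bound $2(4+7)/m$. ∎

### B.2 Proof of Theorem 2

**Step 1: correctness.** Condition on a selected plan with $\mu\in\Lambda_i$. Then $lh\,r_g(\nu_l)^2\le lh\|\nu_l-\mu\|_w^2$, which is bounded by a $\chi^2_K$ variable. Gaussian concentration gives $\mathbb P(\chi_K>\sqrt K+\sqrt{2y})\le e^{-y}$. So each check errs with probability at most $\delta/(2j^2H)$. Summing over checks and epochs gives at most $\delta$.

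**Step 2: the parameters.** We have $\eta L_j=K/\eta^2\ge\max\{K,1/\eta,\sqrt{KL_j}\}$ and $\log H\le10+1/\eta\le6\eta L_j$. It follows that
$$K\le4h,\qquad Km\le Ch,\qquad AL_j/\rho^2\le Hh\le2Ah/\eta,$$
$$\beta^2\le30L_j,\qquad0\le\beta^2-2L\le21\eta L_j+2\log(2j^2).$$

**Step 3: the length of verification.** Let $v=r_g(\mu)$. Imagine that all $H$ blocks are drawn, and put $Y=\max_{l\le H}lh\|\nu_l-\mu\|_w$.

In $(lh)^2\|\nu_l-\mu\|_w^2$, the squared centered sum of arm $k$ has coefficient at most $\min\{1/w_k,(Hh)^2w_k\}\le Hh$. By (1),
$$\mathbb E[Y^2\mid g]\le\sum_k4(Hhw_k+1)\min\{1/w_k,(Hh)^2w_k\}\le8KHh.$$
The check at $t=lh$ succeeds if $tv-Y>\beta\sqrt t$. For $v>0$ we have $\beta\sqrt t\le\beta^2/(2v)+tv/2$, so it suffices that
$$t>t^*:=\beta^2/v^2+2Y/v.$$
Thus, if $t^*<Hh$, verification succeeds within $t^*+h+K$ pulls. It always uses at most $Hh+K$ pulls.

**Step 4: the bad event.** Define
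$$B=\{|r_g(\nu)-v|>\rho/2\}\cup\{v\ge\rho/2,\ t^*\ge Hh\}.$$
The first event has probability at most $4/(m\rho^2)\le4\eta^2/A$.

If $v\ge\rho/2$, then $\beta^2/v^2\le Hh/2$. The second event therefore requires $Y\ge\rho Hh/8$, which has probability at most $512K/(\rho^2Hh)\le512\eta^3/A$. Hence $\mathbb P(B)\le516\eta^2/A$.

Outside $B$, a plan that passes the screen has $v\ge\rho/2$ and is verified. If $\rho\le r/4$, Lemma 10 gives $\mathbb P(v<2\rho)\le6/A$. Such an epoch therefore fails to stop with probability at most $522/A<1/16$.

**Step 5: the overhead of one epoch.** Let $X_j$ be the number of pulls in epoch $j$, and let $I_j$ indicate that it stops. Since $t^*\ge T^*L$,
$$(X_j-T^*LI_j)_+\le3Km+(Hh+K)\mathbb 1_B+(t^*-T^*L+h+K)\mathbb 1_{\{v\ge\rho/2\}}.$$
When $v\ge\rho/2$, the inequality $v^{-2}-r^{-2}\le2(r-v)/v^3$ gives
$$t^*-T^*L\le\frac{4(\beta^2-2L)}{\rho^2}+\frac{32L(r-v)}{\rho^3}+\frac{4Y}\rho.$$
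Lemma 10 gives $\mathbb E(r-v)\le\eta\rho$, and Step 3 gives $\mathbb EY\le C\eta L_j/\rho$. Together with Step 2, these yield
$$\mathbb E(X_j-T^*LI_j)_+\le C4^j\big(\eta L_j+\log2j\big)\le C'4^j\big(K^{1/3}L^{2/3}+K+\log2j\big).$$

**Step 6: putting everything together.** Let $j_0$ be the first epoch with $\rho\le r/4$, so that $4^{j_0}\le512T^*$. Epochs are independent, and epoch $j$ is reached with probability at most $16^{-(j-j_0)_+}$. Exactly one of the epochs reached stops, almost surely. Therefore
$$\mathbb E_\mu[\tau]-T^*L\le C'\sum_{j\ge1}16^{-(j-j_0)_+}4^j\big(K^{1/3}L^{2/3}+K+\log2j\big).$$
The sum is at most $CT^*(K^{1/3}L^{2/3}+K+\log2j_0)$. Finally, $\log2j_0\le C+\log\log(8T^*)$. ∎

### B.3 Proof of Theorem 3

Put $\eta=(K/L)^{1/3}\le1$, $Q=\eta L$ and $a=10^{-3}$. Let $\mu^1=\frac13(1+\eta,1,\dots,1)$. For $k\ge2$, obtain $\mu^k$ from $\mu^1$ by raising coordinate $k$ to $(1+2\eta)/3$.

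Here $T_i(\mu)=2/\mu_i^2$. On each of these instances, every arm $i$ other than the best satisfies
$$(T_i-T^*)L\ge18L\big[(1+\eta)^{-2}-(1+2\eta)^{-2}\big]\ge2Q.$$
Suppose, for a contradiction, that $\mathbb E_\mu[\tau]\le T^*L+aQ$ on all $K$ instances.

**Step 1: the returned arm has been pulled enough.** Let $G$ be the event that $\hat\imath$ is an arm and $N_{\hat\imath}(\tau)\ge T_{\hat\imath}L-aQ$. Put $u=aQ/18$.

If $\hat\imath=i$ and $G$ fails, then $N_i(\tau)\mu_i^2/2\le L-u$. Apply (3) to the alternative that replaces $\mu_i$ by $0$, and use (1) to bound the probability that $\mu_i\max_{N\le2L/\mu_i^2}S_{i,N}>u/2$. This gives
$$\mathbb P_\mu(G^c)\le\delta+K\big(e^{-u/2}+e^{-u^2/16L}\big).$$
As $K\le L$ and $u\ge aL^{2/3}/18$, this is at most $1/L$ once $L\ge L_0$.

**Step 2: the other arms have been pulled little.** Let $U=\tau-T^*L+aQ$. Always $U\ge-18L$, and on $G$,
$$U\ge(T_{\hat\imath}-T^*)L+\sum_{k\ne\hat\imath}N_k(\tau)\ge0.$$
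Hence $\mathbb EU_+\le2aQ+18\le3aQ$ for $L\ge L_0$. By Markov's inequality, $F=G\cap\{U\le30aQ\}$ has probability at least $0.8$. On $F$, the best arm is returned and the other arms receive at most $30aQ$ pulls in total.

**Step 3: an unnoticed improvement.** Some $k\ge2$ has $\mathbb E_{\mu^1}[N_k(\tau)\mathbb 1_F]\le60aQ/K$. With $n_0=600aQ/K$, it follows that
$$\mathbb P_{\mu^1}(\hat\imath=1,\ N_k(\tau)\le n_0)\ge0.7.$$
By (4) and $\eta^2Q=K$, this probability changes by at most $\frac\eta3\sqrt{n_0}=\frac13\sqrt{600a}<0.3$ under $\mu^k$. So $\mathbb P_{\mu^k}(\hat\imath=1)>0.4$. This contradicts $\mathbb P_{\mu^k}(\hat\imath=k)\ge0.8$. ∎

## C Proof of the Sharpness-Dependent Upper Bound

### C.1 Deviations beyond the widths

For real $m\ge1$, define
$$Z_m=\max_k\sup_{N\ge1}\big(|S_{k,N}|/N-b_m(N)\big)_+.$$
After $N$ pulls of arm $k$, we have $|\hat\mu_k-\mu_k|\le b_m(N)+Z_m$.

**Lemma 11.** $\mathbb EZ_m\le C/\sqrt m$.

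*Proof.* Fix an arm. By (2), the range $N\ge m$ contributes at most $2/\sqrt m$. For $N<m$, the inequality $(y-b)_+\le y^4/b^3$ bounds the term by $m^{-3/4}N^{-7/4}S_{k,N}^4$. Applying (1) on dyadic blocks bounds its expected maximum by
$$Cm^{-3/4}\sum_{j\ge0:\,2^j<m}2^{j/4}\le Cm^{-1/2}.$$
Now sum over the arms. ∎

### C.2 Completing a partial allocation

**Proposition 12.** Replace Step 1 of Algorithm 2 by any procedure that always uses $O(L)$ pulls and ends with counts $N^0$ and an answer $i$. The resulting algorithm is $\delta$-correct, and for $\mu\in\mathcal C$,
$$\mathbb E_\mu[\tau]\le T^*(\mu)L+CL\,\mathbb E_\mu\min\{1,\ell_i(\mu,N^0/L)\}+C\sqrt L.$$

*Proof.* **Step 1: correctness.** The process
$$\prod_k(N_k+1)^{-1/2}\exp\Big(\frac{S_{k,N_k}^2}{2(N_k+1)}\Big),\qquad N=N(t),$$
is a Gaussian mixture of likelihood ratios, and hence a martingale with mean one. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

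Clipping gives $N_k(\hat\mu_k-\mu_k)^2\le S_{k,N_k}^2/(N_k+1)+4$. So on that event, at every check,
$$\tfrac12\sum_kN_k(\hat\mu_k-\mu_k)^2<L+2K+\tfrac K2\log(1+t).$$
No answer that is wrong at $\mu$ can then pass the test.

**Step 2: a crude bound.** The Compare and Complete steps always use $O(L)$ pulls. Let $U$ be the last $N$ for which $\max_k|S_{k,N}|/N>d/4$, or $0$ if there is none. Gaussian tails give $\mathbb EU\le C$.

After $u>U$ rounds of the Stop step, an easiest answer $j$ has $f_j(N(t),\hat\mu)\ge uD_j(\hat\mu)\ge ud/2$. This exceeds the threshold once $u\ge CL$. Hence, always,
$$\tau\le CL+KU.\tag{5}$$

In Steps 3–5, write $\ell=\ell_i(\mu,N^0/L)$ and $Z=Z_L$. Assume that $\ell\le1$ and $Z+L^{-1/2}\le c_0$, for a sufficiently small constant $c_0\le1/(4\bar T)$. In particular, $D_i(\mu)\ge1/\bar T$.

**Step 3: completion uses few pulls.** By Lemma 9(a),
$$f_i(n,\mu)-2Z|n|\le F_s(n)\le f_i(n,\mu)+2Z|n|+4\sum_kn_kb_L(N^s_k).\tag{6}$$
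Choose $n^\circ\ge N^0$ with $f_i(n^\circ,\mu)\ge L$ and $|n^\circ|=(T^*+\ell)L\le\bar TL$. Let $w^*$ be a probability vector attaining $D_i(\mu)$, and put $y=4\bar TZ|n^\circ|\le|n^\circ|$. Then
$$F_s(n^\circ+yw^*)\ge L+y/\bar T-2Z(|n^\circ|+y)\ge L.$$
Therefore $|N^0+v^s|\le|n^\circ|+y\le2\bar TL$, and no $v^s$ is replaced by zero. The counts $N'$ after completion satisfy
$$|N'|\le(T^*+\ell)L+CLZ+2KJ.$$

**Step 4: completion gathers enough evidence.** We have $N'\ge J^{-1}\sum_s(N^0+v^s)$. Concavity and (6) give
$$f_i(N',\mu)\ge L-CLZ-\frac4J\sum_{s,k}(N^0_k+v^s_k)\,b_L(N^s_k).$$
First, $N^0_kb_L(N^s_k)\le(LN^0_k)^{1/4}\le C\sqrt L$.

Second, each stage adds $O(\sqrt L)$ pulls to a count that is already at least $\sqrt L$. So $b_L$ changes by at most a constant factor within a stage, and
$$\sum_s\frac{v^s_k}Jb_L(N^s_k)\le C\sum_{1\le N\le CL}b_L(N)\le C'\sqrt L.$$
Thus $f_i(N',\mu)\ge L-C(\sqrt L+LZ)$.

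**Step 5: stopping.** After $u\le L$ further rounds, all counts are $O(L)$. Superadditivity and Lemma 9(a) give
$$f_i(N'+u\mathbf 1,\hat\mu)\ge L+u/\bar T-C(\sqrt L+LZ).$$
The threshold is at most $L+C\sqrt L$. So the algorithm stops within $C(\sqrt L+LZ)$ rounds, which is at most $L$ if $c_0$ is small. This gives $\tau\le(T^*+\ell)L+C(\sqrt L+LZ)$.

**Step 6: putting everything together.** If the conditions assumed in Steps 3–5 fail, then $L\le C(L\min\{1,\ell\}+LZ+\sqrt L)$, and we use (5). In all cases,
$$\tau\le T^*L+C\big(L\min\{1,\ell\}+LZ+\sqrt L\big)+KU.$$
Take expectations and apply Lemma 11. ∎

### C.3 Proof of Theorem 5

Suppose that the Compare step ends after $n$ rounds with answer $i$. For every $n'\le n$,
$$\|\tilde\mu_{n'}-\mu\|_\infty\le2b_m(n')+2Z_m.\tag{7}$$

**The answer is nearly easiest.** If $i$ is not easiest at $\mu$, Lemma 9(a) gives
$$\Delta_i(\mu)\le-\Gamma(\tilde\mu_n)+8b_m(n)+8Z_m.$$
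Either $\Gamma(\tilde\mu_n)\ge8b_m(n)$, or $n=m$ and $b_m(n)=m^{-1/2}$. In all cases,
$$\Delta_i(\mu)\le8(m^{-1/2}+Z_m).\tag{8}$$

**The comparison samples are cheap.** If $n\ge2$, then $\Gamma(\tilde\mu_{n-1})<8b_m(n-1)$. By (7), it follows that $\Gamma(\tilde\mu_n)\le C(b_m(n)+Z_m)$. This also holds for $n=1$, since $\Gamma\le2$ and $b_m(1)\ge1$.

Suppose that $\Delta_i(\mu)\le d/2$. Definition 4 at $\tilde\mu_n$ and Lemma 9(c) give
$$W_i(\mu,x\mathbf 1)\le\varphi(x)+C(b_m(n)+Z_m).$$
The function $W_i(\mu,\cdot)$ is convex and vanishes at $0$. Also, $(n/m)b_m(n)\le m^{-1/2}$. Hence
$$W_i\big(\mu,\tfrac nL\mathbf 1\big)\le\tfrac nmW_i(\mu,x\mathbf 1)\le\varphi(x)+C(m^{-1/2}+Z_m).$$
In this case we also have $T_i(\mu)-T^*(\mu)\le C\Delta_i(\mu)$.

If instead $\Delta_i(\mu)>d/2$, then $1\le2\Delta_i(\mu)/d$. By (8), both cases give
$$\min\{1,\ell_i(\mu,N^0/L)\}\le\varphi(x)+C(m^{-1/2}+Z_m).$$
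Apply Lemma 11 and Proposition 12, and use $m\ge xL/2$. ∎

## D Proof of the Sharpness-Dependent Lower Bound

### D.1 Final counts nearly form a certificate

**Lemma 13.** There are constants $C$ and $C_1\ge1$ such that every $\delta$-correct algorithm satisfies the following for all $\mu\in\mathcal C$.

(a) $\mathbb E_\mu(T^*(\mu)L-\tau)_+\le C\sqrt L$.

(b) Suppose $\mathbb E_\mu[\tau]\le T^*(\mu)L+R$ with $R\ge0$. Let $\pi\in(0,1)$ and $\zeta=C_1(R+\sqrt L)/(\pi L)$. If $\zeta\le1$, then
$$\mathbb P_\mu\big(\ell_{\hat\imath}(\mu,N(\tau)/L)\le\zeta\big)\ge1-\pi.$$

*Proof.* We first show that, for $y\ge1$,
$$\mathbb P_\mu\big(\tau\le\bar TL,\ f_{\hat\imath}(N(\tau),\mu)\le L-y\sqrt L\big)\le Ce^{-cy}.\tag{9}$$
Let $\xi=\max_k\max_{N\le\bar TL}|S_{k,N}|$. By (1), $\mathbb P(2K\xi>y\sqrt L/2)\le Ce^{-cy}$.

There are at most $|\mathcal I|(\bar TL+1)^K$ possible values $(i,N)$ of $(\hat\imath,N(\tau))$ in (9). For each, choose $\lambda\in\Lambda_i$ within $1$ of the infimum defining $f_i(N,\mu)$. If that value occurs and $2K\xi\le y\sqrt L/2$, the log-likelihood ratio is at most $L+1-y\sqrt L/2$. By (3), this has probability at most $e^{1-y/4-\sqrt L/4}$. Summing over $(i,N)$ proves (9).

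Since $f_{\hat\imath}(N(\tau),\mu)\le\tau/T^*(\mu)$, integrating (9) gives (a).

For (b), part (a) implies $\mathbb E_\mu(\tau-T^*L)_+\le R+C\sqrt L$. For large $C_1$, Markov's inequality gives $\tau\le(T^*+\zeta/2)L\le\bar TL$ with probability at least $1-\pi/2$. Choose $y=C'/\pi$ so that the right side of (9) is at most $\pi/2$.

With probability at least $1-\pi$, the vector $N(\tau)/(L-y\sqrt L)$ is then a certificate for $\hat\imath$ containing $N(\tau)/L$. Its size is at most
$$\frac{T^*+\zeta/2}{1-C'\zeta/C_1}\le T^*+\zeta,$$
provided $C_1$ is large enough. ∎

### D.2 Proof of Theorem 6

**Upper bound.** Let $i$ be easiest at $\mu\in\mathcal C$. If $\Gamma(\mu)\le s_0$, Assumption 2(i) and Lemma 9(c) give $W_i(\mu,x\mathbf 1)\le\varphi^*(x)+C\Gamma(\mu)$. Otherwise $W_i(\mu,x\mathbf 1)\le K\le K\Gamma(\mu)/s_0$. So $\varphi^*$ is a sharpness function, and Theorem 5 applies.

**Lower bound.** Take a $\delta$-correct algorithm whose remainder on $\mathcal C$ is at most $R=R(\delta)_++1$. Define $\zeta$ as in Lemma 13 with $\pi=0.1$. By Lemma 13(a), $R\le R(\delta)+C\sqrt L$. It therefore suffices to prove $\Psi(L)\le CL\zeta$.

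Since $\Psi(L)\le(K+1)L$, we may assume that $\zeta$ is below any fixed positive constant. Put
$$s=4\zeta\le s_0,\qquad x=\frac{c_2}{L\zeta^2},\qquad c_2=\frac1K\min\Big\{1,\frac1{1600C_0^2}\Big\}.$$
Then $1/L\le x\le1/K$, because $\zeta$ is small and $\zeta\ge L^{-1/2}$.

Fix a tie $\mu\in\mathcal C$, an easiest answer $i$ and an arm $k$. Take $\mu',\mu''$ from Assumption 2(ii). By Lemma 9(a), $\ell_j\le\zeta$ implies $\Delta_j\le s$. Lemma 13(b) therefore gives
$$\mathbb P_{\mu'}\big(\hat\imath=i,\ W_i(\mu',N(\tau)/L)\le\zeta\big)\ge0.9,\qquad\mathbb P_{\mu''}(\hat\imath=i)\le0.1.$$
By (4),
$$\mathbb P_{\mu'}(\hat\imath=i,\ N_k(\tau)\le KxL)\le0.1+C_0s\sqrt{KxL}\le0.2.$$
So, with positive probability, both $N_k(\tau)>KxL$ and $W_i(\mu',N(\tau)/L)\le\zeta$ hold. Monotonicity gives the deterministic bound $W_i(\mu',Kxe_k)\le\zeta$, where $e_k$ is the $k$th unit vector. By Lemma 9(c), $W_i(\mu,Kxe_k)\le C\zeta$.

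This holds for every $k$, so convexity gives
$$W_i(\mu,x\mathbf 1)\le\frac1K\sum_kW_i(\mu,Kxe_k)\le C\zeta.$$
Hence $\varphi^*(x)\le C\zeta$, and $\Psi(L)\le L\varphi^*(x)+\sqrt{L/x}\le CL\zeta$.

Finally, when $\varphi^*(x)=\Theta(x^p)$, the two terms of $\Psi$ balance at $x=L^{-1/(2p+1)}$. ∎

## E An Explicit Family Realizing Every Exponent

We prove Theorem 7. Theorems 2 and 3 cover $\alpha=2/3$. Otherwise choose $p>1$ with $\alpha=(p+1)/(2p+1)$, and let $q=p/(p-1)$.

**Step 1: the problem.** Take $\mathcal M=[-1,1]^2$, $\mathcal C=[1/4,1/2]^2$ and
$$\Lambda_1=\{\lambda:\lambda_1\le-|\lambda_2|^q\},\qquad\Lambda_2=\{\lambda:\lambda_2\le-|\lambda_1|^q\},\qquad\Lambda_0=\mathcal M\setminus(\Lambda_1\cap\Lambda_2).$$
Every instance has a correct answer, and $D_0=0$ on $\mathcal C$.

**Step 2: the objective.** For $\mu\in\mathcal C$ and a probability vector $w$, the infimum defining $f_1$ is attained at some $\lambda=(-u^q,u)$ with $0\le u\le\mu_2$. Therefore
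$$f_1(w,\mu)=\tfrac12(w_1\mu_1^2+w_2\mu_2^2)-G(w),$$
$$G(w)=\max_{0\le u\le\mu_2}\Big[w_2\big(\mu_2u-\tfrac12u^2\big)-w_1\big(\mu_1u^q+\tfrac12u^{2q}\big)\Big].$$
As in [16], the two competing powers give
$$cw_2^p\le G(w)\le Cw_2^p.\tag{10}$$
For the lower bound, the bracket is at least $w_2u/8-u^q$ when $u\le1/4$. Choose $u=c'w_2^{1/(q-1)}$ with $c'$ small. For the upper bound, if $w_1\ge1/2$, the bracket is at most $w_2u-u^q/8\le Cw_2^p$. If $w_1<1/2$, then $G(w)\le1\le2^pw_2^p$. The same statements hold for $f_2$ with the arms exchanged.

**Step 3: the ties are regular.** Suppose $\mu_1\ge\mu_2$. Then $D_1(\mu)=\mu_1^2/2$, attained at $w=e_1$. By (10) for $f_2$,
$$D_1(\mu)-D_2(\mu)\ge\min_w\big\{\tfrac12w_2(\mu_1^2-\mu_2^2)+cw_1^p\big\}\ge c''(\mu_1-\mu_2).$$
So the ties form the diagonal of $\mathcal C$, and Assumption 2(i) holds.

For (ii), fix $C'>1/c''$. Move the tie along the diagonal by at most $C's$, to a point at distance at least $C's$ from the boundary of $\mathcal C$. Adding $C'se_k$ and $-C'se_k$ gives $\mu'$ and $\mu''$, in one order or the other.

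**Step 4: the sharpness.** At a tie, $T^*\in[8,32]$, and Step 2 gives
$$f_1(n,\mu)=|n|/T^*-|n|\,G(n/|n|).$$
A cheapest certificate containing $x\mathbf 1$ has $|n|\le34$ and $n_2\ge x$. By (10), its size is at least $T^*+cx^p$.

Conversely, $n=(T^*-x,x)$ contains $x\mathbf 1$ and has $f_1(n,\mu)\ge1-Cx^p$. Adding $Cx^pT^*e_1$ makes it a certificate. By symmetry, $\varphi^*(x)=\Theta(x^p)$, and Theorem 6 gives $R(\delta)=\Theta(L^\alpha)$. ∎

## F Proof for Arbitrary Ties

We prove that, for all large $L$,
$$R(\delta)\le CL\,V\Big(\frac L{144\log L}\Big)+C\sqrt L,\tag{11}$$
$$V\big(Le^{C_2\sqrt{\log L}}\big)\le e^{C\sqrt{\log L}}\ \frac{R(\delta)_++\sqrt L}L.\tag{12}$$
Both arguments of $V$ are $L^{1+o(1)}$ and take all large real values. Theorem 8 follows by taking logarithms.

### F.1 From the game to an algorithm

Put $\gamma=L/(144\log L)$. If $V(\gamma)\ge1/2$, then (11) follows from Theorem 2. Otherwise fix a strategy that guarantees payment at most $V(\gamma)+1/L<1$, and a finite $(1/L)$-net of $\mathcal C$.

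The algorithm simulates this strategy. At position $n$, it raises each count to $N_k=\lceil n_kL\rceil$. On behalf of nature, it then announces a net point within $3\sqrt{\log L/N_k}$ of $\hat\mu_k$ in every coordinate. The simulation ends when an answer is named. It also ends, with an arbitrary answer, if there is no legal announcement of this kind or if $|n|>\bar T$. It uses $O(L)$ pulls.

With probability at least $1-C/L$, we have $|S_{k,N}|/N\le\sqrt{6\log L/N}$ for all arms and all counts that the simulation can reach. On this event a suitable net point always exists, and it lies within $6\sqrt{\log L/(n_kL)}$ of $\mu_k$ in each coordinate.

All announcements are then legal, and so is a final announcement of the true $\mu$. The named answer therefore has $\ell_i(\mu,n)\le V(\gamma)+1/L$. Rounding the counts adds at most $K/L$. Proposition 12 now gives (11).

### F.2 From an algorithm to the game

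Take a $\delta$-correct algorithm whose remainder on $\mathcal C$ is at most $R=R(\delta)_++1$. Put
$$\sigma=\lceil\sqrt{\log L}\rceil,\qquad b=2^\sigma,\qquad Q=K+|\mathcal I|,\qquad\gamma=Le^{C_2\sqrt{\log L}}.$$
For large $L$, we have $\gamma\le L^2$.

**Step 1: the strategy.** A *move* either names an answer or multiplies one coordinate of $n$ by $b$, using $\sigma$ consecutive turns. The game lasts at most
$$J=\lfloor K\log_b(\bar TL^2)\rfloor+1\le C\sqrt{\log L}$$
moves, where $C$ does not depend on $C_2$.

Define the *exit* of a run of the algorithm at position $n$ as follows. It is the first arm $k$ for which the algorithm requests more than $bn_kL$ pulls, or the returned answer if the algorithm stops earlier. The exit takes one of $Q$ values. It depends on at most the first $bn_kL$ samples of each arm $k$.

The learner keeps an event $G$, initially the whole sample space. Given the current announcement $\mu$, it finds the value of the exit that is most likely on $G$ under $\mathbb P_\mu$. It makes the corresponding move and intersects $G$ with the event that the exit takes this value.

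**Step 2: the event $G$ keeps enough probability.** The intersection divides $\mathbb P_\mu(G)$ by at most $Q$. Let $n$ be the position before the move. Since positions only increase, the new event still depends on at most $bn_kL$ samples of arm $k$.

During the move, nature shifts coordinate $k$ by at most $\sigma(\gamma n_k)^{-1/2}$. By (4), this changes the probability of $G$ by at most
$$\theta=\tfrac\sigma2\sqrt{KbL/\gamma}.$$
Choose $C_2$ so large that $\theta\le Q^{-J}/4$. By induction, the updated event has probability at least $Q^{-J}-2\theta\ge Q^{-J}/2$, under the announcements at both ends of each move.

**Step 3: the payment.** Define $\zeta$ as in Lemma 13 with $\pi=Q^{-J}/4$. We claim that $V(\gamma)\le\zeta+K/\gamma$, which implies (12). We may assume that the right side is less than $1$.

By Step 2, the event $G$ meets the event of Lemma 13(b) under each of those announcements. On $G$, the position after the move satisfies $n\le N(\tau)/L+\gamma^{-1}\mathbf 1$. Hence some run in $G$ has
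$$\ell_{\hat\imath}(\mu,n)\le\zeta+K/\gamma<1.$$
Applied to the announcement before a move, this shows that the move keeps $|n|<\bar T$. The game therefore ends with a named answer $i$, and then $\hat\imath=i$ on $G$. Applied to the final announcement, the same inequality bounds the payment by $\zeta+K/\gamma$. ∎
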